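# Validating Causal Inference Models without Higher-Order Influence Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The error of a model of individualized causal effects cannot be read off a test set, since no subject reveals both potential outcomes. *How accurately can this error be estimated, and how simple can the proof be?*

Theorem 1 of Alaa & van der Schaar (2019) asserts that enough influence function corrections give a $\sqrt n$-consistent, efficient estimate at every level of Hölder smoothness. We show that this is false as stated, and give an elementary proof of a corrected theorem. Let the outcome and propensity functions have smoothness $\alpha$ and $\beta$ in dimension $d$, and put $s=\alpha+\min(\alpha,\beta)$. The best attainable rate exponent is exactly $\min(1/2,s/d)$. For $s>d/2$, a first-order estimator is asymptotically normal and efficient for every feature distribution.

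## 1. Introduction

Choosing among causal inference models requires an estimate of each model's loss. Alaa & van der Schaar (2019), henceforth AS, estimate it by correcting a plug-in value with $m$ terms of a von Mises expansion. Their main theorem says that each term improves the rate until it reaches $n^{-1/2}$.

**We do not prove that theorem as printed, because it is false.** With five uniformly distributed features, randomized treatment and Lipschitz outcome functions, no estimator is $\sqrt n$-consistent at every distribution.

In this paper, we obtain the rate asserted by AS in every case where some estimator can attain it. We also obtain normality and efficiency wherever they are possible, apart from the boundary $s=d/2$. Our estimators differ from theirs and use only the first-order influence function.

The error left by a first-order correction is a sum of products of plug-in errors. If the factors are estimated from disjoint sets of subjects, then

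$$\mathbb E[\text{error}_1\times\text{error}_2]=\text{bias}_1\times\text{bias}_2 .$$

Each factor can therefore be estimated from a few very close neighbors, which makes its bias small. We find the neighbors by a deterministic construction that works for every configuration of the features. The analysis needs Cramer's rule, one scalar recursion and second moments. It uses no U-statistics, Gram matrix bounds or density estimates.

### Related Work

The closest result for this loss is that of Gao (2024), who derives its efficient influence function and notes that it differs from the formula in AS (see also Levy et al., 2018). Gao proves efficiency when all plug-in errors are $o_{\mathbb P}(n^{-1/4})$, which in Hölder classes requires $\alpha,\beta>d/2$.

For the related problem of a mean with missing outcomes, Liu et al. (2017) prove efficiency under minimal smoothness, building on Robins et al. (2008). They use U-statistics of growing order, inverse Gram matrices, and a feature density bounded above and below. The use of undersmoothed plug-ins from separate samples is due to Newey & Robins (2018). McClean et al. (2024) develop it for the expected conditional covariance, which involves no inverse propensity.

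Our other tools also have precedents. Polynomial-reproducing weights on nearby observations appear in Holzmann & Meister (2024) and Hou & Li (2026). Bases of maximal volume are Auerbach bases, or barycentric spanners (Awerbuch & Kleinberg, 2008). Our recursion is that of Robbins & Monro (1951), and estimating a reciprocal through independent products is a known Monte Carlo device (Booth, 2007). Our contribution is to combine these in a halving scheme that needs no condition on the features.

Our first lower bound adapts the classical argument for quadratic functionals (Bickel & Ritov, 1988; Birgé & Massart, 1995; Robins et al., 2009). Failure at a fixed distribution goes back to Ritov & Bickel (1990). Our second uses moment matching (Lepski et al., 1999), which Zeng et al. (2024) applied to treatment effects with discrete features. Aronow & Lopatto (2026) and Hou & Li (2026) prove lower bounds under rough feature densities for other estimands.

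## 2. Problem Setup

### 2.1. Observational Data and Model Accuracy

■ **The data.** We observe $n$ independent copies of $Z=(X,W,Y)\in[0,1]^d\times\{0,1\}\times\mathbb R$. Write

$$\mu_w(x)=\mathbb E[Y\mid X=x,W=w],\qquad \pi_w(x)=\mathbb P(W=w\mid X=x),\qquad \pi=\pi_1 .$$

Under unconfoundedness, the conditional treatment effect is $T=\mu_1-\mu_0$.

■ **The loss.** The estimate $\widehat T$ under validation comes from a separate sample, so we treat it as fixed. Its loss, called the PEHE, is

$$\ell=\mathbb E[\tau^2(X)],\qquad \tau=T-\widehat T .$$

■ **The model.** A function is $\gamma$-Hölder with norm at most $L$ if its derivatives up to order $\lceil\gamma\rceil-1$ are bounded by $L$, and those of that order are Hölder continuous with exponent $\gamma-\lceil\gamma\rceil+1$ and constant $L$.

Fix $L\ge1$ and $0<\kappa\le1/4$, and suppose $|\widehat T|\le L$. The model $\mathcal P$ consists of the laws for which $\mu_0,\mu_1,\pi$ are Hölder with exponents $\alpha_0,\alpha_1,\beta>0$ and norm at most $L$, and

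$$\kappa\le\pi\le1-\kappa,\qquad \mathbb E[Y^2\mid X,W]\le L .$$

AS assume overlap but do not state the bounds on $\widehat T$ and $Y$. The law of $X$ is arbitrary. We put

$$\alpha=\alpha_0\wedge\alpha_1,\qquad s=\alpha+(\alpha\wedge\beta).$$

Throughout, $n$ is large, and constants in $\lesssim$ depend only on the model parameters.

### 2.2. The Asserted Guarantee

Suppose that the plug-in model is fit on a separate sample and estimates $T$ at the minimax rate. As in the cross-validation scheme of AS, we take that sample to have size proportional to $n$. Their Theorem 1 asserts that the order-$m$ estimator has error

$$O_{\mathbb P}(n^{-\rho_m}),\qquad \rho_m=\frac12\wedge\frac{\alpha(m+1)}{2\alpha+d}.\tag{1}$$

For $m\ge\lceil d/(2\alpha)\rceil$, it also asserts a nondegenerate normal limit and a variance no larger than that of any estimator.

The last two assertions need the customary qualifications. A constant estimator has variance zero, so the comparison must be among regular estimators. Nondegeneracy must exclude $\widehat T=T$, where the influence function vanishes. The failure of (1), shown in Section 4, is independent of these points.

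## 3. Model Validation via Independent Plug-ins

How can we give almost every subject three independent, nearly unbiased plug-in estimates? Our procedure has three steps.

> **Input:** Observational data and an estimate $\widehat T$.
>
> 1. **Matching.** Give each subject many small, disjoint sets of neighbors.
> 2. **Plug-in estimation.** Use these sets to estimate $\mu_w$ twice and $1/\pi_w$ once.
> 3. **Validation.** Average a first-order corrected loss.
>
> **Output:** An estimate $\hat\ell_n$ of the PEHE.

Let $\Phi(x)\in\mathbb R^p$ list the monomials of degree less than $d/2$, and set

$$\lambda=\log^{-3}n,\qquad K=\lceil\log^5n\rceil,\qquad M=12pK .$$

These choices give $\lambda K\ge\log^2n$ and $M\lambda^2\lesssim1/\log n$. They do not depend on $\alpha$ or $\beta$.

### 3.1. Step 1: Matching

Start with all subjects in a pool. While the pool has size $N>n^{1/3}$, perform the following round, breaking ties by index.

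- Divide $[0,1]^d$ into cubes of side $h=1/\lfloor(N/(4M))^{1/d}\rfloor$. In each cube, form as many disjoint *groups* of $M$ pool members as possible.
- In each group, choose among the vectors $\Phi(X_j)$ a basis of their span with maximal volume, and set its subjects aside. Repeat on the remaining members until $3K$ bases have been chosen.
- Call these bases *stencils*, their members *donors*, and the other group members *recipients*. Remove the recipients from the pool.

**Lemma 1.** *Each round at least halves the pool. For each recipient $i$ and each stencil $S$ of its group, $\Phi(X_i)=\sum_{j\in S}\omega_j\Phi(X_j)$ with $|\omega_j|\le1$. If $f$ is $\gamma$-Hölder with bounded norm and $\gamma\le d/2$, then*

$$\Big|\sum_{j\in S}\omega_jf(X_j)-f(X_i)\Big|\lesssim h^\gamma .$$

### 3.2. Step 2: Plug-in Estimation

Each quantity needed at a recipient $i$ is approximately a ratio $\mathbb EV/\mathbb EU$, where $(U,V)$ is computed from one stencil $S$.

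| Target $t$ | $U$ | $V$ |
|---|---|---|
| $\mu_w(X_i)$ | $\prod_{j\in S}\mathbf 1\{W_j=w\}$ | $U\sum_{j\in S}\omega_jY_j$ |
| $1/\pi_w(X_i)$ | $\sum_{j\in S}\omega_j\mathbf 1\{W_j=w\}$ | $1$ |

To avoid the bias caused by dividing averages, we pass the pairs from $K$ stencils through the recursion

$$t_0=0,\qquad t_k=t_{k-1}+\lambda(V_k-U_kt_{k-1}).\tag{2}$$

**Lemma 2.** *Let the pairs $(U_k,V_k)$ be independent, with $\mathbb EU_k\ge c>0$ and $\mathbb E[U_k^2+V_k^2]\le C$. Suppose that $|t|\le C$ and $|\mathbb E[V_k-tU_k]|\le\delta\le1$. For small enough $\lambda$, with constants depending only on $c$ and $C$,*

$$|\mathbb Et_K-t|\lesssim\delta+e^{-c\lambda K},\qquad \mathbb E(t_K-t)^2\lesssim\lambda+\delta+e^{-c\lambda K}.$$

The first $K$ stencils give an estimate $u=(u_0,u_1)$ of $(\mu_0,\mu_1)(X_i)$. The next $K$ give a second such estimate $v$. The last $K$ give an estimate $r$ of $(1/\pi_0,1/\pi_1)(X_i)$.

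### 3.3. Step 3: Validation

For a pair $u$, write $\Delta u=u_1-u_0$ and $\tau_u=\Delta u-\widehat T(X)$. Define

$$\Psi(Z;u,v,r)=\tau_u\tau_v+(2W-1)\,r_W\{\tau_u(Y-v_W)+\tau_v(Y-u_W)\}.$$

Let $\Psi_i$ be its value at recipient $i$, using that recipient's estimates. Our estimator is

$$\hat\ell_n=\frac1n\sum_{i\text{ a recipient}}\Psi_i .$$

At the true values of $u,v,r$, the function $\Psi$ becomes

$$\psi(Z)=\tau^2(X)+2\tau(X)\,\frac{2W-1}{\pi_W(X)}\,(Y-\mu_W(X)),$$

and $\psi-\ell$ is the influence function given by Gao (2024).

**Lemma 3.** *Fix $X,u,v,r$. Put $e^u_w=u_w-\mu_w(X)$, $e^v_w=v_w-\mu_w(X)$ and $e^r_w=\pi_w(X)r_w-1$. With products of pairs taken coordinatewise,*

$$\mathbb E[\Psi-\psi\mid X]=-\Delta e^u\,\Delta e^v-\tau_u\,\Delta(e^re^v)-\tau_v\,\Delta(e^re^u).\tag{3}$$

### 3.4. Consistency and Efficiency

Consider paths $d\mathbb P_\varepsilon=(1+\varepsilon S)\,d\mathbb P$, with $S$ bounded and centered, that preserve the Hölder exponents. An estimator $\hat\ell_n'$ is *regular* if, along every such path, the law of $\sqrt n(\hat\ell_n'-\ell(\mathbb P_{c/\sqrt n}))$ under $\mathbb P_{c/\sqrt n}$ has a limit independent of $c$. The next theorem is our replacement for that of AS. Proofs follow the references.

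**Theorem 1.** *Uniformly over $\mathcal P$,*

$$\Big\|\hat\ell_n-\frac1n\sum_{i=1}^n\psi(Z_i)\Big\|_{L^2}\lesssim\frac1{\sqrt{n\log n}}+n^{-s/d}\log^6n.\tag{4}$$

***(Consistency)*** *If $s>d/2$, then $\sqrt n(\hat\ell_n-\ell)\xrightarrow{d}\mathcal N(0,\sigma^2)$, where $\sigma^2=\mathrm{Var}[\psi(Z)]$.*

***(Efficiency)*** *Suppose also that $\mathrm{Var}[Y\mid X,W]$ is bounded away from zero and $\mathbb E[|Y|^3\mid X,W]$ is bounded. Then $\hat\ell_n$ is regular, and the limit law of every regular estimator has variance at least $\sigma^2$. Moreover, $\sigma>0$ unless $\ell=0$.*

***(Low smoothness)*** *If $s\le d/2$, a variant of $\hat\ell_n$ has error $O_{\mathbb P}(n^{-s/d})$.*

Thus, when $s>d/2$, one estimator meets (1) for all $m$ at once. It needs no minimax optimal plug-in model. Its tuning was chosen for a short proof, and we make no claim about its performance at practical sample sizes.

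## 4. Limits of Model Validation

Could higher-order corrections succeed when $s<d/2$? Since (1) is a statement about each fixed distribution, a worst-case bound at each $n$ would not refute it. The next theorem gives failure at a single distribution.

**Theorem 2.** *Let $\widehat T\equiv1$, and let $\hat\ell_n'$ be any sequence of estimators. In each case below, there is a law in $\mathcal P$, with $Y\in\{-1,1\}$, at which $\hat\ell_n'-\ell$ is not $O_{\mathbb P}(n^{-\rho})$.*

*(a) $\rho>4\alpha/(4\alpha+d)$. The law can be taken to have uniform $X$ and $\pi\equiv1/2$.*

*(b) $\rho>s/d$. The law can be taken to have a feature density between $1/2$ and $3/2$.*

Together, Theorems 1 and 2(b) show that **the rate (1) is attainable throughout $\mathcal P$, for every admissible $\widehat T$, if and only if $\rho_m\le s/d$.**

## 5. The Original Guarantee: A Case Study

■ **A counterexample.** Take $d=5$, $\alpha_0=\alpha_1=\beta=1$ and $m=3$, for which AS assert $\sqrt n$-consistency. Under the laws of Theorem 2(a), local polynomial regression on a separate sample estimates $T$ at the minimax rate (Stone, 1982), so their hypotheses can be met. Their estimator is a function of the pooled data, however its higher-order terms are defined. Theorem 2(a) excludes every exponent above $4/9$, even when the propensity and the feature density are known. This argument uses only the statement of their theorem; we have not consulted its supplementary proof.

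■ **The first-order estimator.** The formula in Theorem 2 of AS must be replaced by $\psi-\ell$. For example, at $T=\widehat T\equiv1$ and $\pi\equiv1/2$ it gives $2-4W$, whereas the influence function is zero.

After this replacement, their $m=1$ estimator averages $\Psi$ with $u=v=\tilde\mu(X)$ and $r_w=1/\tilde\pi_w(X)$. Suppose these plug-ins are bounded, and that $\tilde\mu$ and $\tilde\pi$ have $L^2$ errors $\epsilon_\mu$ and $\epsilon_\pi$. Then (3), Cauchy–Schwarz and Chebyshev give the error $O_{\mathbb P}(n^{-1/2}+\epsilon_\mu^2+\epsilon_\mu\epsilon_\pi)$. This recovers (1) for $m=1$ when both errors are $O_{\mathbb P}(n^{-\alpha/(2\alpha+d)})$.

■ **What is left open.** At $s=d/2$ we obtain the rate $n^{-1/2}$, but we do not decide whether efficiency is possible.

## Appendix A. Proofs of the Lemmas

**Proof of Lemma 1.** There are at most $N/(4M)$ cubes, and each leaves fewer than $M$ subjects ungrouped. Each group has at most $3pK=M/4$ donors. Hence at most $N/4+N/4$ subjects stay in the pool.

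A recipient was available when each stencil was chosen, so its vector lies in that stencil's span. By Cramer's rule, $|\omega_j|$ is the factor by which the volume changes when $\Phi(X_i)$ replaces $\Phi(X_j)$. Maximality gives $|\omega_j|\le1$.

The weights reproduce the Taylor polynomial of $f$ at $X_i$ of degree $\lceil\gamma\rceil-1<d/2$. The Taylor remainder is $O(h^\gamma)$ on the cube, and $\sum_j|\omega_j|\le p$. □

**Proof of Lemma 2.** Put $\epsilon_k=t_k-t$ and $\xi_k=V_k-tU_k$. Then

$$\epsilon_k=(1-\lambda U_k)\epsilon_{k-1}+\lambda\xi_k,$$

and $(U_k,\xi_k)$ is independent of $\epsilon_{k-1}$. Thus $|\mathbb E\epsilon_k|\le(1-c\lambda)|\mathbb E\epsilon_{k-1}|+\lambda\delta$, which gives $|\mathbb E\epsilon_k|\le Ce^{-c\lambda k}+\delta/c$. In particular, these means are bounded. Squaring, for small $\lambda$,

$$\begin{aligned}\mathbb E\epsilon_k^2&=\mathbb E(1-\lambda U_k)^2\,\mathbb E\epsilon_{k-1}^2+2\lambda\,\mathbb E[(1-\lambda U_k)\xi_k]\,\mathbb E\epsilon_{k-1}+\lambda^2\mathbb E\xi_k^2\\&\le(1-c\lambda)\,\mathbb E\epsilon_{k-1}^2+O(\lambda\delta+\lambda^2).\end{aligned}$$

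Iterating gives the second bound. □

**Proof of Lemma 3.** We have $\mathbb E[(2W-1)r_W(Y-v_W)\mid X]=-\Delta e^v-\Delta(e^re^v)$, and likewise for $u$. Substitute both into $\mathbb E[\Psi\mid X]$, and subtract

$$\mathbb E[\psi\mid X]=\tau^2=(\tau_u-\Delta e^u)(\tau_v-\Delta e^v).\qquad\square$$

## Appendix B. Proof of Theorem 1

Lower $\alpha$ to $\alpha\wedge(d/2)$, and then $\beta$ to $\beta\wedge\alpha$. Either $s$ is unchanged, or it stays above $d/2$, where the first term of (4) dominates. So we may assume $\beta\le\alpha\le d/2$ and $s=\alpha+\beta\le d$.

### B.1. The Bound (4) and Consistency

Condition on all the features. The groups, stencils and weights are then fixed, and the pairs $(W_i,Y_i)$ are independent.

■ **One recipient.** In a round with pool size $N>n^{1/3}$,

$$n^{-1/d}\le h\lesssim(M/N)^{1/d}.$$

Hence $h^\beta=o(\lambda)$, and $e^{-c\lambda K}=o(h^\alpha)$ for any fixed $c>0$.

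In the first row of the table, $\mathbb EU\ge\kappa^p$ and $\mathbb EV=\mathbb EU\sum_j\omega_j\mu_w(X_j)$. In the second, $\mathbb EU=\pi_w(X_i)+O(h^\beta)\ge\kappa/2$. All second moments are bounded. By Lemma 1, Lemma 2 applies with $\delta\lesssim h^\alpha$ and $\delta\lesssim h^\beta$, respectively. So the coordinates of $e^u$ and $e^v$ have means $O(h^\alpha)$, those of $e^r$ have means $O(h^\beta)$, and all have second moments $O(\lambda)$.

The stencils are disjoint, so $e^u,e^v,e^r$ and $Z_i$ are independent. Let $R_i$ be the right side of (3). Since $\tau_u=\tau+\Delta e^u$ and $\tau_v=\tau+\Delta e^v$, it is a bounded combination of products of the types $e^ue^v$, $e^ue^r$, $e^ve^r$ and $e^ue^ve^r$.

Also, $\Psi$ is affine in each of $u,v,r$. Thus $D_i=\Psi_i-\psi(Z_i)$ is a sum of nonempty products of errors, with at most one factor of each kind and coefficients $O(1+|Y_i|)$ depending only on $Z_i$. Independence gives

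$$|\mathbb ED_i|=|\mathbb ER_i|\lesssim h^s,\qquad \mathbb ER_i^2\lesssim\lambda^2,\qquad \mathbb ED_i^2\lesssim\lambda .$$

■ **One group.** Given the donors' data, the $D_i$ in a group are independent with means $R_i$. Therefore

$$\mathbb E\Big(\sum_iD_i\Big)^2\le\sum_i\mathbb ED_i^2+\mathbb E\Big(\sum_iR_i\Big)^2\lesssim M\lambda+M^2\lambda^2\lesssim\frac M{\log n}.$$

■ **One round.** A round has at most $N/M$ groups, and they are independent. Its sum of $D_i$ therefore has variance $O(N/\log n)$. Since $s\le d$, its mean is $O(Nh^s)=O(Mn^{1-s/d})$.

■ **All rounds.** The pool sizes at least halve, so there are $O(\log n)$ rounds. At most $n^{1/3}$ subjects never become recipients, and each has $\|\psi(Z_i)\|_{L^2}\lesssim1$. The triangle inequality, which needs no independence between rounds, gives

$$\Big\|n\hat\ell_n-\sum_{i=1}^n\psi(Z_i)\Big\|_{L^2}\lesssim\sqrt{n/\log n}+n^{1-s/d}\log^6n+n^{1/3}.$$

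This holds for every configuration of the features, which proves (4). Since $\mathbb E\psi=\ell$ and $\mathbb E\psi^2<\infty$, the central limit theorem gives the normal limit when $s>d/2$. □

### B.2. Efficiency

This part is the standard tangent space argument. Along a path with bounded score $S$, the functions $\mu_w$ and $\pi_w$ move by $O(\varepsilon)$ uniformly. Apply Lemma 3 under $\mathbb P_\varepsilon$, with $u,v,r$ equal to their true values under $\mathbb P$. It gives $\mathbb E_\varepsilon\psi-\ell(\mathbb P_\varepsilon)=O(\varepsilon^2)$, that is,

$$\ell(\mathbb P_\varepsilon)=\ell+\varepsilon\,\mathbb E[\psi S]+O(\varepsilon^2).\tag{5}$$

By (4) and Le Cam's third lemma (van der Vaart, 1998, Example 6.7), the limit of $\sqrt n(\hat\ell_n-\ell)$ under $\mathbb P_{c/\sqrt n}$ is $\mathcal N(c\,\mathbb E[\psi S],\sigma^2)$. With (5), this proves regularity.

Hájek's convolution theorem (ibid., Theorem 8.8) concerns a model differentiable in quadratic mean, with information $I>0$, and a parameter with derivative $D$. It states that the limit law of a regular estimator is a convolution with factor $\mathcal N(0,D^2/I)$. Each admissible path therefore gives the variance bound $(\mathbb E[\psi S])^2/\mathbb ES^2$. It remains to approximate $\psi-\ell$ in $L^2$ by admissible scores.

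Truncate $Y-\mu_W(X)$ at a high level. Then center and rescale it, conditionally on $(X,W)$, to obtain $H$ with

$$\mathbb E[H\mid X,W]=0,\qquad \mathbb E[HY\mid X,W]=1 .$$

The two moment assumptions ensure that $H$ is bounded, and that it tends in $L^2$ to $(Y-\mu_W(X))/\mathrm{Var}[Y\mid X,W]$ as the level grows.

Take $S=f(X)+f_W(X)H$, where $f,f_0,f_1$ are polynomials and $\mathbb Ef(X)=0$. This path fixes $\pi$ and changes $\mu_w$ to $\mu_w+\varepsilon f_w/(1+\varepsilon f)$, so it preserves the Hölder exponents. Polynomials are dense in $L^2$ of any law on the cube, so these scores approximate $\psi-\ell$.

Finally, $\sigma^2\ge4\,\mathbb E\big[\tau^2(X)\,\mathrm{Var}[Y\mid X,W]\big]$, which is positive if $\ell>0$. □

### B.3. Removing the Logarithm when $s\le d/2$

We keep $\lambda$ constant and let successive stencils lie farther away. Put $c=\kappa^p/2$ and $\lambda=c/p^2$. Whenever $\mathbb EU\ge c$ and $|U|\le p$, we have $\mathbb E(1-\lambda U)^2\le q^2$, where $q=(1-c^2/p^2)^{1/2}<1$. Condition on the features again.

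In each round, perform the grouping of Step 1 on the whole pool once for each level $k\le K$. At level $k$, use groups of size $M_k=24p^2k^3$, choose $3pk$ stencils per group, and use cubes of side

$$h_k=1/\lfloor(N/(8k^2M_k))^{1/d}\rfloor\lesssim(k^5/N)^{1/d}.$$

At most $N/(4k^2)$ subjects are ungrouped or donors at level $k$. So at least half the pool are recipients at every level. We score these subjects and keep the rest in the pool.

For each scored subject, successively select three stencils at each level $k$, one for each of $u,v,r$. They can be chosen to avoid the at most $3p(k-1)$ donors already selected, because $3pk$ disjoint stencils are available. Replace (2) by

$$t^{(k)}=\lambda\sum_{j\le k}V_j\Pi_{j-1},\qquad \Pi_j=\prod_{l\le j}(1-\lambda U_l),$$

and score with $t^{(K)}$. Independence gives $\|t^{(k)}-t^{(k-1)}\|_{L^2}\lesssim q^k$, and telescoping gives

$$t^{(K)}-t=\lambda\sum_{j\le K}(V_j-tU_j)\Pi_{j-1}-t\,\Pi_K .$$

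The bias is thus $O(\sum_jq^jh_j^\gamma+q^K)=O(N^{-\gamma/d})$, with $\gamma=\alpha$ for $u,v$ and $\gamma=\beta$ for $r$. By (3), each score has mean $\tau^2(X_i)+O(N^{-s/d})$.

Let $\Psi_i^{(k)}$ be the score computed from the $t^{(k)}$, so that $\Psi_i^{(0)}$ is nonrandom. Changing $u,v,r$ one at a time shows that the increment $\Psi_i^{(k)}-\Psi_i^{(k-1)}$ has $L^2$ norm $O(q^k)$. It involves $O(k)$ subjects, and each subject enters at most $1+\sum_{l\le k}M_l=O(k^4)$ increments of level $k$. Each increment is therefore uncorrelated with all but $O(k^5)$ others of its level.

The round's total thus has standard deviation $O(\sum_kq^k\sqrt{Nk^5})=O(\sqrt N)$ and bias $O(N^{1-s/d})$. Both bounds sum geometrically over the rounds, and at most $n^{1/3}$ subjects are unscored. Since $n^{-1}\sum_i\tau^2(X_i)=\ell+O_{\mathbb P}(n^{-1/2})$, the error is $O_{\mathbb P}(n^{-s/d})$. □

## Appendix C. Proof of Theorem 2

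Replacing $(W,Y)$ by $(1-W,-Y)$ if necessary, assume $\alpha=\alpha_1$. Take $Y\in\{-1,1\}$ and $\mu_0=0$. Fix a smooth $g\ne0$, supported in the interior of the left half of the unit cube, with $\int g=0$ and $|g|\le1/8$.

For $j\ge1$, tile the slab $\{2^{-j}<x_1\le2^{1-j}\}$ by cubes of dyadic side $h\le2^{-j}$, each with probability $h^d$. In each case we construct two priors on the law within this slab, a sample size $n$ and a number $\delta$. As $h\to0$ with $j$ fixed, they will have the following properties, uniformly in the law outside the slab.

1. The total variation distance between the two resulting laws of the sample tends to zero.
2. Under each prior, with probability tending to one, the slab's contribution to $\ell$ is within $\delta$ of its prior mean. The two means differ by at least $5\delta$.
3. $n\to\infty$ and $n^\rho\delta\to\infty$.

On each cube, $g$ is evaluated in coordinates rescaled to the unit cube.

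■ **Priors for (a).** Let $X$ be uniform and $\pi=1/2$. The first prior sets $\mu_1=0$. The second sets $\mu_1=\xi_Qh^\alpha g$ on each cube $Q$, with independent uniform signs $\xi_Q$. The two contributions to $\ell$ are nonrandom and differ by $2^{-j}h^{2\alpha}\int g^2$.

The likelihood ratio of one observation is $1+WY\mu_1(X)$ on the slab and $1$ elsewhere. With $\xi'$ an independent copy of $\xi$, the inequalities $1+x\le e^x$ and $\cosh x\le e^{x^2/2}$ give

$$1+\chi^2=\mathbb E\Big(1+\tfrac12h^{2\alpha+d}\Big(\int g^2\Big)\sum_Q\xi_Q\xi'_Q\Big)^n\le\exp(n^2h^{4\alpha+d}).$$

Take $n=\lfloor h^{-\zeta}\rfloor$ with $2\alpha/\rho<\zeta<2\alpha+d/2$. Properties 1–3 hold with $\delta\asymp h^{2\alpha}$.

■ **Priors for (b).** Put $a=h^\alpha$ and $b=h^\beta$. For $t\in[1/4,3/4]$, give a cube the feature density $2t$ on its left half and $2(1-t)$ on its right half, and set

$$\pi=\frac{t+bg}{2t},\qquad \mu_1=\frac{ag}{t+bg}.$$

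On the left half, the density $q_t(x,w,y)$ of an observation is $(t+bg+yag)/2$ for $w=1$ and $(t-bg)/2$ for $w=0$. On the right half it is $(1-t)/2$. Thus $q_t$ is affine in $t$. Using $\int g=0$, the mean loss within the cube is

$$F(t)=1+2\int\Big(\frac{2abg^2}{t+bg}+\frac{a^2tg^2}{(t+bg)^2}\Big)=1+2(2ab+a^2)\Big(\frac1t\int g^2+o(1)\Big),$$

uniformly in $t$. Note that $2ab+a^2\asymp h^s$.

Take $n=\lfloor h^{-\zeta}\rfloor$ with $s/\rho<\zeta<d$, and fix an integer $J>d/(d-\zeta)$. For $0\le i\le J$, give the point $1/4+i/(2J)$ the weight $2^{1-J}\binom Ji$. The even indices define a probability measure $\nu_0$, and the odd indices define $\nu_1$. Their difference is a multiple of a $J$th finite difference. It annihilates polynomials of degree less than $J$. It does not annihilate $1/t$, whose $J$th derivative has constant sign.

The two priors draw $t$ independently in each cube, from $\nu_0$ and $\nu_1$ respectively. The slab's contribution $h^d\sum_QF(t_Q)$ has prior means that differ by order $h^s$, and standard deviation $O(h^{s+d/2})$. This gives properties 2 and 3 with $\delta\asymp h^s$.

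The allocation of observations to cubes has the same law under both priors. Given that allocation, a cube with $k<J$ observations has joint density $\int q_t^{\otimes k}\,d\nu_0=\int q_t^{\otimes k}\,d\nu_1$. The total variation distance is therefore at most the probability that some cube receives at least $J$ observations. This is at most $h^{-d}(nh^d)^J\to0$, which gives property 1.

■ **Passing to one distribution.** For each slab, choose $h_j$ so small that the distance in property 1 is at most $1/4$ and the exceptional probabilities in property 2 are at most $1/8$. Require also $n_j^\rho\delta_j\ge j$ and that the $n_j$ increase. Independently for each slab, choose a prior by a fair coin and draw from it.

Every resulting law lies in $\mathcal P$ if $g$ was scaled small enough. Indeed, on each cube, $\mu_1$ and $\pi-1/2$ have the form $h^\gamma G((x-x_Q)/h)$, with $\gamma=\alpha$ and $\gamma=\beta$ respectively. The functions $G$ are supported inside the unit cube and have uniformly small derivatives through order $\lceil\gamma\rceil$. Each piece thus has small $\gamma$-Hölder norm, and summing pieces with disjoint supports at most doubles the bound.

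Condition on all slabs except the $j$th. Any guess of the $j$th coin from $n_j$ observations errs with probability at least $3/8$. Outside the exceptional event, an estimate within $\delta_j$ of $\ell$ identifies the coin. Averaging over the random law,

$$\Pr\big(|\hat\ell'_{n_j}-\ell|>\delta_j\big)\ge\tfrac14\qquad\text{for every }j .$$

If the error were $O_{\mathbb P}(n^{-\rho})$ at every law so constructed, this probability would tend to zero at each of them, since $n_j^\rho\delta_j\to\infty$. By dominated convergence its average would tend to zero as well, which is a contradiction. □
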